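# Computational Bounds on SQ Learning of Parities over Large Fields

Claude

*Autonomous unpublished manuscript*

## Abstract

Feldman and Kanade (2012) showed that, unless $\mathsf{RP}=\mathsf{NP}$, a concept class can be learnable from polynomially many statistical queries (SQs) and still have no efficient SQ learner. Their classes were built for this purpose. We show that, under lattice assumptions, the same happens for parities when the sum is taken modulo a large prime.

Let $\mathsf{PAR}_{n,q}$ consist of the functions on $\mathbb F_q^n$, for prime $q$, that test whether a fixed subset of the coordinates sums to zero. Gaussian elimination PAC learns this class for every $q$. In the distribution-independent SQ model it has three regimes, for any constant $0<\delta<1$.

- For $q\le 2^{(1-\delta)n}$, the query complexity is exponential.
- For $n!<q\le 2^{n^{2-\delta}}$, the query complexity is polynomial, but even weak learning takes superpolynomial time if Learning with Errors (LWE) is hard for subexponential moduli.
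- For $q\ge 2^{\delta n^2}$, there is a polynomial-time SQ learner.

If known attacks on LWE are essentially optimal, the running time in the middle regime is $2^{\tilde\Theta(n^2/\log q)}$.

**Keywords:** statistical query learning, computational lower bounds, parities, lattices

## 1. Introduction

In the statistical query model of Kearns (1998), a learner sees its data only through approximate averages. It names a bounded function of a labeled example and receives the expectation of that function, up to an additive tolerance. Most known learning algorithms can be implemented this way. The standard exception is Gaussian elimination, which learns parity functions from examples although they require exponentially many statistical queries.

**Query complexity and running time:** The number of queries needed to learn a class has been characterized, starting with weak learning over a fixed distribution (Blum et al., 1994) and including the distribution-independent case (Feldman, 2017). Feldman and Kanade (2012) asked whether few queries also mean little time, and proved that they do not unless $\mathsf{RP}=\mathsf{NP}$. Each concept in their SQ separations reveals a formula to the learner and hides a parity indexed by the formula's first satisfying assignment.

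They describe these classes as artificial. Even recognizing a valid concept is hard, unless the construction is changed to use a one-way permutation. They also observe that the commonly studied classes known to be hard all have superpolynomial query complexity. This leaves open whether a natural concept class can have a purely computational obstacle that is specific to SQ learning.

**Related separations:** With real-valued noiseless labels, inefficient queries can learn any finite class whose members differ almost everywhere (Vempala and Wilmes, 2019). That argument does not apply to Boolean labels. For graphical models, recovering parameters from sufficient statistics can be NP-hard (Bresler et al., 2014; Montanari, 2015), but these results fix the queries in advance. Learning to sample Ising models can be cryptographically hard (Risteski and Vuong, 2026), but the hardness holds for learners that see samples too. Blanc et al. (2025) study the analogous tradeoff between time and the number of samples.

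### 1.1. Overview of Our Results

For a prime $q$ and $w\in\{0,1\}^n$, define $c_w:\mathbb F_q^n\to\{-1,1\}$ by
$$c_w(x)=1\iff \sum_{i:\,w_i=1}x_i\equiv 0\pmod q .$$
Let $\mathsf{PAR}_{n,q}=\{c_w : w\in\{0,1\}^n\}$. For $q=2$ these are the usual parities. Every $n$-bit string represents a concept, so the class is trivial to recognize. It is efficiently PAC learnable by outputting the span of the positive examples (cf. Helmbold et al., 1992).

We prove the following bounds on distribution-independent SQ learning, for any constant $0<\delta<1$.

| Field size | Query complexity | Running time |
|---|---|---|
| $q\le 2^{(1-\delta)n}$ | $2^{\Theta(n)}$ | $2^{\Theta(n)}$ |
| $n!<q\le 2^{n^{2-\delta}}$ | polynomial | $2^{\tilde\Theta(n^2/\log q)}$ under exponential LWE |
| $q\ge 2^{\delta n^2}$ | polynomial | polynomial |

For example, at $q\approx n^n$ about $n^4$ queries suffice for constant error. Under the exponential LWE assumption of Section 2.3, the time required is $2^{n/\mathrm{polylog}\,n}$, which is nearly that of trying every concept.

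**Lower bounds:** Theorem 2 turns an SQ learner with running time $T$ into a $\mathrm{poly}(T,n,\log q)$-time algorithm for LWE, in dimension $\Theta(n/\log^2 n)$ and with modulus $q^{O(\log^2 n/n)}$. The learner may be weak and improper, and it need only succeed on average over an efficiently samplable family of targets. By Regev's quantum reduction, hardness therefore follows from worst-case lattice problems. At $q\approx n^n$ the approximation factor is quasi-polynomial.

The proof first shows that an efficient learner can tell two positive examples of one concept from two unrelated points. We then pack many noisy LWE equations into two exact equations modulo $q$. Extra coordinates of the target absorb the errors and the carries. The difficulty is that the same target must serve both examples, although their errors differ. We solve this by letting each example read a random combination of the extra coordinates.

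**Upper bounds:** When $q>n!$, every nonzero point of $\mathbb F_q^n$ has a nonzero multiple whose entries are so small that no subset sum wraps around. This turns the modular equation into an integer equation, which can be learned with statistical queries. Finding the multiple is a shortest vector problem, and it is the only expensive step. Lattice reduction gives the running times in the table (Theorem 9).

It follows that in the middle regime the class embeds into halfspaces in $n^2$ dimensions, yet under LWE it has no efficiently computable embedding into halfspaces (Corollary 10).

**Scope:** Our hardness assumptions are stronger than $\mathsf{RP}\ne\mathsf{NP}$. Our lower bound is for the standard distribution-independent model, without unlabeled examples. Some such restriction is necessary: for $q>n!$, the class has polynomial-size SQ learners over every fixed distribution (Theorem 11). We do not determine the query complexity for $q$ between roughly $2^n$ and $n!$.

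**Organization:** Sections 2 and 3 give the background and the models. Section 4 presents the lower bounds and Section 5 the upper bounds. Omitted proofs are in Appendix A.

## 2. Notation and Preliminaries

### 2.1. Notation

Throughout, $q$ is prime, $n$ is sufficiently large, and all algorithms are given $n$ and $q$. Logarithms are base 2, and $\tilde O,\tilde\Theta$ hide polylogarithmic factors. Intervals such as $[0,p)$ denote sets of integers, except for the query range $[-1,1]$. We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a matrix.

### 2.2. Lattices

We use two standard results about a full-rank lattice $\Lambda\subseteq\mathbb R^n$.

**Fact A** (Minkowski). *A symmetric convex set of volume greater than $2^n\det\Lambda$ contains a nonzero point of $\Lambda$. In particular, $\Lambda$ has a nonzero vector of length at most $\sqrt n(\det\Lambda)^{1/n}$.*

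The problem $\gamma$-SVP asks for a nonzero lattice vector at most $\gamma$ times as long as the shortest one.

**Fact B** (Schnorr, 1987; Micciancio and Voulgaris, 2013). *There is a constant $c_0$ such that, for $2\le k\le n$, the problem $k^{c_0n/k}$-SVP can be solved deterministically in time $2^{O(k)}$ times a polynomial in the input length.*

### 2.3. Learning with Errors

Let $\chi$ be the distribution of a centered Gaussian of variance $9d/(2\pi)$, rounded to the nearest integer. A draw from $\chi$ lies in $[-d,d]$ except with probability $2^{-\Omega(d)}$.

Let $p\ge d$ be a power of two. In the problem $\mathsf{LWE}(d,p)$, a secret $s\sim\chi^d$ must be recovered from $2d$ independent samples
$$(\alpha,\ \langle\alpha,s\rangle+e \bmod p),\qquad \alpha\text{ uniform in }[0,p)^d,\quad e\sim\chi .$$

We consider two assumptions, both against non-uniform algorithms.

- *Polynomial LWE:* for every constant $\delta>0$ and $p\le 2^{d^{1-\delta}}$, no polynomial-time algorithm succeeds with inverse-polynomial probability.
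- *Exponential LWE:* the running time of any algorithm, divided by its success probability, is $2^{\Omega(d/\log p)}$.

The second says that known lattice attacks are optimal up to a logarithmic factor in the exponent.

**Fact C** (Regev, 2009; Applebaum et al., 2009, for secrets drawn from $\chi^d$). *Suppose $\mathsf{LWE}(d,p)$ is solvable in polynomial time with inverse-polynomial probability. Then the worst-case problems GapSVP and SIVP in dimension $d$ can be approximated within $\tilde O(p\sqrt d)$ in quantum polynomial time.*

We also need list decoding of linear functions.

**Fact D** (Goldreich et al., 2000). *Let $N$ be prime and $\eta>0$. Given oracle access to $f:\mathbb F_N^d\to\mathbb F_N$, a randomized algorithm running in time $\mathrm{poly}(d,N,1/\eta)$ outputs a list with the following property. With probability at least $1/2$, the list contains every $\sigma$ for which $\Pr_\rho[f(\rho)=\langle\rho,\sigma\rangle]\ge 1/N+\eta$.*

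## 3. Statistical Query Learning Models

Let $c:X\to\{-1,1\}$ be the target and $D$ a distribution on $X$. A query consists of a function $\psi:X\times\{-1,1\}\to[-1,1]$ and a tolerance $\tau$. An answer is *valid* if it is within $\tau$ of $\mathbb E_D[\psi(x,c(x))]$. A learner must succeed against every oracle that gives valid answers.

**Definition 1 (Distribution-Independent SQ Learning)** *An algorithm learns $C$ to error $\epsilon$ if, for every $c\in C$ and every $D$, with probability at least $2/3$ it outputs $h$ with $\Pr_D[h\ne c]\le\epsilon$. Its query complexity is the larger of its number of queries and the inverse of its smallest tolerance.*

*It has running time $T$ if it takes at most $T$ steps, its tolerances are at least $1/T$, and its queries and hypothesis can each be evaluated in time $T$.*

"Polynomial" means polynomial in $n$, $\log q$ and $1/\epsilon$. By adding a clock, we may assume that these resource bounds hold on every sequence of answers, valid or not.

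**Definition 2 (Weak Learning on Average)** *Consider a random target $c_w$ with an associated distribution $D_w$. A $T$-weak learner for this family has running time $T$ and outputs a hypothesis of error at most $1/2-1/T$ with probability at least $1/T$, over $w$ and its own coins.*

The oracle in Definition 2 may be randomized and may depend on $w$.

## 4. Computational Lower Bounds

### 4.1. Small Fields

For small $q$ the obstacle is information-theoretic. The next theorem is a routine extension of the argument for parities (Kearns, 1998; Blum et al., 1994), included for comparison.

**Theorem 1** *If an algorithm learns $\mathsf{PAR}_{n,q}$ to error $1/4$ using $m$ queries of tolerance $\tau\le 1/4$, then $m+1\ge \tau^2 2^n/(6q)$.*

### 4.2. Large Fields

Let $q\ge 2^n$. Set
$$\lambda=\lceil 4\log n\rceil,\qquad d=\lfloor n/(2\lambda^2)\rfloor,$$
and let $p$ be the least power of two with $p^d\ge nq$. Then $\log p=\Theta(\log q\cdot\log^2 n/n)$.

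**The target:** Draw $s\sim\chi^d$, conditioned on $s\in[-d,d]^d$, and put $\sigma=s+(d,\dots,d)$. Draw independent uniform vectors $v_0,\dots,v_d\in[0,2^\lambda)^{\lambda+1}$. Let $w$ list the $\lambda$ binary digits of every entry of $\sigma,v_0,\dots,v_d$, followed by a single 1. This uses $\lambda d+\lambda(d+1)(\lambda+1)+1\le n$ coordinates. Pad $w$ with zeros.

**The points:** Consider triples $(a,r,y)$ with $a\in\mathbb F_q^d$, $y\in\mathbb F_q$ and $r=(r_0,\dots,r_d)$, where each $r_j\in\{1\}\times\{0,1\}^\lambda$. We identify such a triple with the following point $x\in\mathbb F_q^n$.

- Where $w$ holds digit $i$ of $\sigma_l$, the point has $2^ia_l$.
- Where $w$ holds digit $i$ of $v_{j,l}$, it has $2^ip^jr_{j,l}$.
- Where $w$ holds the final 1, it has $-y$. The padding coordinates are zero.

Then $c_w(x)=1$ exactly when
$$y\equiv\langle a,\sigma\rangle+\sum_{j=0}^d p^j\langle r_j,v_j\rangle \pmod q. \tag{1}$$

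**The distribution:** Let $\nu$ be uniform on triples. Let $D_w^+$ choose $a$ and $r$ uniformly and determine $y$ by (1). Define
$$D_w=\tfrac12D_w^++\tfrac12\nu .$$
Note that $\Pr_\nu[c_w(x)=1]=1/q$.

**Theorem 2** *Let $q\ge 2^n$ and $T\le q/4$. A $T$-weak learner for this family gives an algorithm for $\mathsf{LWE}(d,p)$ that runs in time $\mathrm{poly}(T,n,\log q)$ and succeeds with probability at least $(Tn)^{-O(1)}$.*

A *planted pair* is obtained by drawing $w$ as above and then drawing two independent triples from $D_w^+$. Theorem 2 is the composition of three lemmas, proved in Appendix A.

**Lemma 3** *Let $T\le q/4$. A $T$-weak learner gives a test, running in time $\mathrm{poly}(T,n,\log q)$, that accepts a pair from $\nu\times\nu$ with probability $1/2$ and a planted pair with probability at least $1/2+1/(128T^4)$.*

This is a computational form of the pairwise correlation argument of Blum et al. (1994). The next lemma follows the search-to-decision reductions for knapsacks of Impagliazzo and Naor (1996) and Micciancio and Mol (2011).

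**Lemma 4** *Suppose a test running in time $T'$ accepts $\nu\times\nu$ with probability $1/2$ and a planted pair with probability at least $1/2+\eta$. Then $\sigma$ can be recovered from a planted pair in time $\mathrm{poly}(T',n,\log q,1/\eta)$, with probability at least $(\eta/n)^{O(1)}$.*

The last lemma treats LWE samples as the base-$p$ digits of one long equation. This correspondence appears in Lyubashevsky et al. (2010), and in approximate form in Brakerski et al. (2013). The vectors $v_j$ and $r_j$ are what allow us to obtain two *exact* equations in the same unknowns.

**Lemma 5** *Suppose an algorithm recovers $\sigma$ from a planted pair with probability $\xi$. Then one call to it, with polynomial additional time, solves $\mathsf{LWE}(d,p)$ with probability at least $\xi^2/4$.*

**Corollary 6** *Fix $0<\delta<1$ and primes $q=q(n)$ with $2^n\le q\le 2^{n^{2-\delta}}$.*

1. *Under polynomial LWE, $\mathsf{PAR}_{n,q}$ has no polynomial-time distribution-independent SQ learner, even a weak one.*
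2. *Such a learner would give a quantum polynomial-time algorithm which, given $q(n)$, approximates worst-case GapSVP and SIVP in dimension $\Theta(n/\log^2 n)$ within a factor $q^{O(\log^2 n/n)}$.*
3. *Under exponential LWE, every distribution-independent SQ learner, even a weak one, has running time $2^{\Omega(n^2/(\log q\,\log^4 n))}$.*

**Proof** We have $\log p=O(n^{1-\delta}\log^2 n)\le d^{1-\delta/2}$, so Theorem 2 gives the first claim. Together with Fact C it gives the second. For the third, note that
$$d/\log p=\Theta\big(n^2/(\log q\,\log^4 n)\big).$$
Apply Theorem 2 if $T\le q/4$. Otherwise $T>2^{n-2}$, and the bound already holds. ∎

## 5. Computational Upper Bounds

Call $u\in\mathbb Z^n$ a *lift* of $x\in\mathbb F_q^n$ if $\|u\|_1<q$ and $u\equiv tx\pmod q$ for some $t\not\equiv0$. The existence of lifts is an instance of the rectification principle of additive number theory (Bilu et al., 1998). Frank and Tardos (1987) use lattice reduction in a related way to shrink coefficients.

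**Lemma 7** *If $u$ is a lift of $x$, then for every $w\in\{0,1\}^n$ we have $c_w(x)=1$ if and only if $\langle w,u\rangle=0$ over $\mathbb Z$. If $q>n!$, every $x$ has a lift. If $1\le\gamma<q^{1/n}/n$, a lift can be found with one call to $\gamma$-SVP in dimension $n$.*

**Proof** Since $q$ is prime, $\langle w,x\rangle\equiv0$ if and only if $q$ divides $\langle w,u\rangle$. As $|\langle w,u\rangle|\le\|u\|_1<q$, this means $\langle w,u\rangle=0$.

The zero vector lifts $x=0$. For $x\ne0$, consider the lattice
$$\Lambda_x=\{u\in\mathbb Z^n: u\equiv tx \pmod q\text{ for some }t\}.$$
Rescale $x$ so that some coordinate $x_i$ equals 1. Then $x$, together with $q$ times each standard basis vector other than the $i$-th, is a basis. Hence $\det\Lambda_x=q^{n-1}$. Every nonzero $u\in\Lambda_x$ with $\|u\|_1<q$ is nonzero modulo $q$, and is therefore a lift.

The open $\ell_1$ ball of radius $q$ has volume $(2q)^n/n!$. This exceeds $2^nq^{n-1}$ when $q>n!$, so Fact A gives a lift. Finally, a solution of $\gamma$-SVP satisfies
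$$\|u\|_1\le\sqrt n\,\|u\|\le\gamma n\,q^{1-1/n}<q. \qquad\blacksquare$$

It remains to learn an integer equation. This could be done with the halfspace learner of Dunagan and Vempala (2004). We give a direct algorithm based on their idea of rescaling. It grows an ellipsoid around the positive examples while keeping it thin in the unknown direction $w$.

**Lemma 8** *Let $u:X\to\mathbb Z^n$ be a known map with $\|u(x)\|\le U$, where $U\ge2$, and let $0<\epsilon<1$. Suppose that, for an unknown $w\in\{0,1\}^n$, the target satisfies $c(x)=1$ exactly when $\langle w,u(x)\rangle=0$.*

*Then $c$ can be learned to error $\epsilon$ over every distribution using $n^2R$ queries of tolerance $1/(2nR)$, where $R=O((n/\epsilon)\log(nU/\epsilon))$. The running time is $\mathrm{poly}(n,\log U,1/\epsilon)$, apart from one evaluation of $u$ in each evaluation of a query or of the hypothesis.*

**Proof** Let $R=\lceil (Kn/\epsilon)\log(nU/\epsilon)\rceil$ for a large constant $K\ge8$, and let $\tau=1/(nR)$. Then $n^2\tau\le\epsilon/8$.

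The learner maintains an invertible matrix $B$, initially $I/(3n)$. Write $z=B^{-1}u(x)$, and let $h_B(x)=1$ exactly when $\|z\|\le1$. Define
$$S=\mathbb E_D\Big[\mathbf 1\{c(x)=1,\ \|z\|>1\}\,\frac{zz^{\top}}{\|z\|^2}\Big].$$
This matrix is positive semidefinite, and its trace is the probability of a false negative.

Each entry of $S$ is the expectation of a query. Ask for the entries on and above the diagonal with tolerance $\tau/2$, and round the answers to multiples of $\tau$. This gives a symmetric matrix $\hat S$ with
$$\|\hat S-S\|\le n\tau=1/R,\qquad |\operatorname{tr}\hat S-\operatorname{tr}S|\le\epsilon/8 .$$
If $\operatorname{tr}\hat S\le3\epsilon/4$, output $h_B$. Otherwise replace $B$ by $B(I+\hat S)$ and repeat.

*Growth in a fixed direction.* For $y\in\mathbb R^n$, let $m(y)$ be the maximum of $|\langle u(x),y\rangle|$ over positive $x$, or zero if there are none. Since $\langle z,B^\top y\rangle=\langle u(x),y\rangle$, and only points with $\|z\|>1$ contribute to $S$, we have $\|SB^\top y\|\le m(y)$. Therefore
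$$\|(I+\hat S)B^\top y\|\le(1+1/R)\|B^\top y\|+m(y).$$
Throughout the first $R$ updates, this gives
$$\|B^\top y\|\le e\Big(\frac{\|y\|}{3n}+R\,m(y)\Big). \tag{2}$$

*Correctness.* Since $m(w)=0$, inequality (2) gives $\|B^\top w\|<1$. If $h_B(x)=1$, the integer $\langle u(x),w\rangle=\langle z,B^\top w\rangle$ has absolute value less than 1, so it is zero. Thus $h_B$ has no false positives. When the algorithm stops, its error is $\operatorname{tr}S\le\epsilon$.

*Termination.* We have $I+\hat S\succeq(1-n\tau)(I+S)$, and $\operatorname{tr}S\ge\epsilon/2$ whenever an update is made. Hence
$$\det(I+\hat S)\ge(1-n^2\tau)(1+\operatorname{tr}S)\ge(1-\epsilon/8)(1+\epsilon/2)\ge1+\epsilon/4 .$$
In particular, $B$ stays invertible. Applying (2) to unit vectors gives $\|B\|\le4RU$. If $R$ updates were made, comparing determinants would give
$$(1+\epsilon/4)^R\le(12nRU)^n,$$
which is false for large $K$. So the algorithm stops within $R$ rounds.

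Finally, $B$ is a product of at most $R+1$ matrices with denominators $3n$ or $nR$. All numbers therefore have polynomial length. ∎

**Theorem 9** *The following hold for distribution-independent SQ learning of $\mathsf{PAR}_{n,q}$ to error $\epsilon$.*

1. *If $q>n!$, then $O(n^3\log(q/\epsilon)/\epsilon)$ queries of tolerance $\Omega(\epsilon/(n^2\log(q/\epsilon)))$ suffice.*
2. *If $\gamma$-SVP has a deterministic polynomial-time algorithm for some $1\le\gamma<q^{1/n}/n$, then polynomial running time suffices.*
3. *For every $q\ge2^n$, running time $2^{O(n^2\log n/\log q)}\cdot\mathrm{poly}(n,\log q,1/\epsilon)$ suffices. This is polynomial when $\log q=\Omega(n^2)$.*

**Proof** Apply Lemma 8 with $U=q$. For the first claim, let $u(x)$ be the lexicographically first lift of $x$. For the second, let it be the lift computed in Lemma 7.

For the third, let $k=\lfloor 2c_0n^2\log n/\log q\rfloor+2$. If $q\ge n^{2n}$ and $k\le n$, then
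$$k^{c_0n/k}<q^{1/(2n)}\le q^{1/n}/n,$$
and Fact B computes lifts in the stated time. Otherwise $n^2\log n/\log q=\Omega(n)$, and it suffices to estimate the error of each of the $2^n$ concepts. ∎

The threshold $\log q=\Theta(n^2)$ is also where lattice reduction solves random subset sum instances (Lagarias and Odlyzko, 1985). Our learner must handle arbitrary points, for which subset sum is NP-hard. It avoids that problem by only lifting each equation to the integers.

**Corollary 10** *For $q>n!$, there is a map from $\mathbb F_q^n$ to $\mathbb Z^{n^2}$ under which every concept in $\mathsf{PAR}_{n,q}$ is a halfspace. If also $q\le2^{n^{2-\delta}}$ for a constant $\delta>0$, and polynomial LWE holds, then no polynomial-time computable map to integer vectors has this property.*

**Proof** If $u$ is a lift of $x$, then
$$c_w(x)=\operatorname{sign}\Big(1-2\sum_{i,j}w_iw_j\,u_iu_j\Big),$$
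so the products $u_iu_j$ give the map. Halfspaces over $b$-bit integer vectors in dimension $N$ are distribution-independently SQ learnable in time $\mathrm{poly}(N,b,1/\epsilon)$ (Dunagan and Vempala, 2004). Composing that learner with an efficiently computable map would contradict Corollary 6. ∎

When the distribution is fixed, short advice can replace the lattice computation.

**Theorem 11** *Let $q>n!$. For every distribution $D$ and every $\epsilon>0$, there is advice of polynomial length, independent of the target, with which $\mathsf{PAR}_{n,q}$ can be SQ learned over $D$ to error $\epsilon$ in polynomial time.*

**Remark 12** *Feldman (2017) showed that lines in $\mathbb F_q^2$ with unrestricted coefficients have distribution-independent query complexity $q^{\Omega(1)}$. This is consistent with Theorem 9, because Lemma 7 relies on the coefficients $w_i$ being small. His example separates distribution-specific from distribution-independent SQ learning information-theoretically. Theorems 9 and 11, with Corollary 6, give a purely computational separation under polynomial LWE.*

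## Appendix A. Omitted Proofs

### A.1. Small Fields

**Proof** [of Theorem 1] For $w\ne0$, let $H_w=\{x:c_w(x)=1\}$. Use the distribution that puts half its mass uniformly on $H_w$ and half uniformly on the complement. The *reference value* of a query is its expectation on a uniform point with an independent uniform label.

For $\varphi:\mathbb F_q^n\to[-1,1]$, let $\Delta_w(\varphi)$ be its mean on $H_w$ minus its mean on $\mathbb F_q^n$. In terms of Fourier coefficients,
$$\Delta_w(\varphi)=\sum_{t\ne0}\hat\varphi(tw).$$
Distinct nonzero Boolean vectors span distinct lines. By Cauchy–Schwarz and Parseval,
$$\sum_{w\neq 0}\Delta_w(\varphi)^2\le q-1.$$

The true value of a query $\psi$ differs from its reference value by
$$\frac{\Delta_w(\psi(\cdot,1))}{2}-\frac{\Delta_w(\psi(\cdot,-1))}{2(q-1)} .$$
This exceeds $\tau$ in absolute value for at most $2q/\tau^2$ targets.

Let the oracle return the reference value whenever it is valid. Fix the learner's coins and run it on reference values. Regard its hypothesis $h$ as one more query, $(x,\ell)\mapsto\ell h(x)$, whose reference value is zero. For all but $2(m+1)q/\tau^2$ targets, the actual run coincides with this run and $\mathbb E[hc_w]\le\tau<1/2$. For those targets the error exceeds $1/4$.

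Averaging over the coins gives $2(m+1)q/\tau^2\ge\frac23(2^n-1)$, which implies the claim. ∎

### A.2. From a Learner to a Test

**Proof** [of Lemma 3] Here the reference value of a query is its expectation when $x\sim\nu$ and the label is an independent uniform sign.

Run the learner, answering each query with an empirical estimate of its reference value. With $O(T^2\log(2T))$ fresh samples per query, all estimates are within $1/(2T)$ of their reference values, except with probability $1/(2T)$. Call this the *reference run*. It does not depend on $w$.

Let $\varphi_1,\dots,\varphi_{T+1}$ list the functions $\psi(\cdot,1)$ for its queries $\psi$, together with its hypothesis $h$. Pad the list with zero functions if necessary. Define
$$\Delta_w(\varphi)=\mathbb E_{D_w^+}[\varphi]-\mathbb E_\nu[\varphi].$$
Since $\Pr_\nu[c_w=1]=1/q$, the true value of a query $\psi$ under $(D_w,c_w)$ differs from its reference value by at most
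$$\tfrac12|\Delta_w(\psi(\cdot,1))|+1/q. \tag{3}$$

Consider the valid oracle for $w$ that returns the empirical estimate whenever it is a valid answer, and the exact value otherwise. Couple its run with the reference run by using the same coins.

Suppose that all estimates are accurate and that $|\Delta_w(\varphi_i)|<1/(2T)$ for every $i$. Since $q\ge4T$, the quantity (3) is less than $1/(2T)$ for every query, so the two runs coincide. Applying (3) to $(x,\ell)\mapsto\ell h(x)$ gives $\mathbb E_{D_w}[hc_w]<1/(2T)$, so the learner fails. Its success probability is at least $1/T$, and hence
$$\Pr\big[\exists i:\ |\Delta_w(\varphi_i)|\ge1/(2T)\big]\ge1/(2T).$$
For a uniformly chosen member $\varphi$ of the list, it follows that
$$\mathbb E[\Delta_w(\varphi)^2]\ge\frac1{2T}\cdot\frac1{T+1}\cdot\frac1{4T^2}\ge\frac1{16T^4}.$$

On input $(x,x')$, the test generates $\varphi$ in this way and draws $\tilde x,\tilde x'\sim\nu$ independently. It accepts with probability
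$$\frac12+\frac18\big(\varphi(x)-\varphi(\tilde x)\big)\big(\varphi(x')-\varphi(\tilde x')\big).$$
The product has mean zero under $\nu\times\nu$. For a planted pair, its two factors are independent given $w$ and $\varphi$, so its mean is $\mathbb E[\Delta_w(\varphi)^2]$. ∎

### A.3. From a Test to the Secret

**Proof** [of Lemma 4] Choose a prime $N$ with $2d<N\le4d$, and set $G=2d^2N<q$. For every $\rho\in[0,N)^d$, the integer $\langle\rho,\sigma\rangle$ lies in $[0,G)$.

Let the input be $(a,r,y),(a',r',y')$. Choose $g\in[0,G)$ and $t,t'\in\mathbb F_q$ uniformly. To predict $\langle\rho,\sigma\rangle\bmod N$, run the test on
$$(a+t\rho,\ r,\ y+tg),\qquad(a'+t'\rho,\ r',\ y'+t'g).$$
Output $g\bmod N$ if it accepts, and a uniform element of $\mathbb F_N$ otherwise.

Fix $w$, $\rho$ and $g$. The vector $a+t\rho$ is uniform and independent of $t$. For the first modified triple, the two sides of (1) differ by $t(g-\langle\rho,\sigma\rangle)$. The same holds for the second triple with $t'$. There are two cases.

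- If $g=\langle\rho,\sigma\rangle$, the modified pair has distribution $D_w^+\times D_w^+$.
- Otherwise $g-\langle\rho,\sigma\rangle$ is invertible modulo $q$, and the pair has distribution $\nu\times\nu$.

Let $1/2+\eta_w$ be the acceptance probability in the first case, so that $\mathbb E_w[\eta_w]\ge\eta$. Since $g\bmod N$ is uniform, the prediction is correct with probability
$$\frac1N+\frac{\mathbb E_w[\eta_w]}{G}\Big(1-\frac1N\Big)\ge\frac1N+\frac{\eta}{2G}.$$

Draw all the predictor's coins once, so that it becomes a function of $\rho$ alone. With probability at least $\eta/(4G)$ over the input and these coins, it is correct on at least a $1/N+\eta/(4G)$ fraction of the vectors $\rho$. Apply Fact D and output a random member of the list. This yields $\sigma\bmod N$ with probability at least $(\eta/n)^{O(1)}$. The entries of $\sigma$ lie in $[0,2d]$, so this determines $\sigma$. ∎

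### A.4. From LWE to a Planted Pair

**Proof** [of Lemma 5] Let $H=(d+1)^2$, and let $M=(d+1)(\lambda+1)$ be the number of entries in $v=(v_0,\dots,v_d)$. Note that $HM/2^\lambda\le1/n$.

*Packing the samples.* Write the first $d$ LWE samples as $(\alpha_j,\beta_j)$ for $0\le j<d$, with entries in $[0,p)$. Over the integers,
$$\beta_j=\langle\alpha_j,s\rangle+e_j-p\kappa_j$$
for some integers $\kappa_j$. Put $a=\sum_jp^j\alpha_j$ and $b=\sum_jp^j\beta_j+d\sum_la_l$. With the conventions $e_d=\kappa_{-1}=0$, we obtain the exact identity
$$b=\langle a,\sigma\rangle+\sum_{j=0}^dp^jE_j,\qquad E_j=e_j-\kappa_{j-1}. \tag{4}$$
The other $d$ samples give $a'$, $b'$ and $E'_j$ in the same way.

Suppose that all entries of $s$ and all errors lie in $[-d,d]$, which happens with probability $1-o(1)$. Then $|\kappa_j|\le d^2+2$, and so $|E_j|,|E'_j|\le H$.

*The reduction.* Perform the following steps.

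1. Choose $r$ and $r'$ uniformly, and let $J=\{j:r_j=r'_j\}$.
2. For each $j\in J$, choose $g_j\in[-2H,2H]$ uniformly, as a guess for $E'_j-E_j$. Set $g_j=0$ for $j\notin J$.
3. Choose $\tilde v$ uniformly from the enlarged box $[-2H,\,2^\lambda+2H)^M$.
4. Compute
$$y=b+\sum_jp^j\langle r_j,\tilde v_j\rangle,\qquad y'=b'+\sum_jp^j\big(\langle r'_j,\tilde v_j\rangle-g_j\big).$$
5. Reduce $a,a',y,y'$ modulo $q$ and run the given algorithm on $(a,r,y),(a',r',y')$. Subtract $(d,\dots,d)$ from its output.

*Absorbing the errors.* Suppose that all guesses are correct. We claim that for each $j$ there is an integer vector $\zeta_j$, with entries in $[-2H,2H]$, such that
$$\langle r_j,\zeta_j\rangle=E_j,\qquad\langle r'_j,\zeta_j\rangle=E'_j-g_j .$$
Recall that $r_j$ and $r'_j$ both begin with 1. If $j\in J$, put $E_j$ in the first coordinate and zero elsewhere. If $j\notin J$, choose a coordinate $l$ where they differ. By symmetry, suppose $r_{j,l}=0$ and $r'_{j,l}=1$. Put $E_j$ in the first coordinate, $E'_j-E_j$ in coordinate $l$, and zero elsewhere.

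The vector $\zeta$ does not depend on $\tilde v$. By (4), both triples satisfy (1) with the same $\sigma$ and the same $v=\tilde v+\zeta$.

*Comparing probabilities.* A planted pair is determined by a tuple $\theta=(s,v,a,a',r,r')$, with $a,a'\in\mathbb F_q^d$. Let $P(\theta)$ be its probability in the planted experiment. Let $Q(\theta)$ be the probability, in the reduction, that the errors lie in $[-d,d]$, the guesses are correct, and the resulting tuple is $\theta$. We compare them one factor at a time, for $\theta$ in the support of $P$.

- Bounding $s$ and the errors costs a factor $1-o(1)$.
- Before reduction modulo $q$, the entries of $a$ and $a'$ are independent and uniform in $[0,p^d)$. Since $p^d\ge nq$, each residue has probability at least $(1-1/n)/q$. The $2d$ entries cost a factor $1-o(1)$.
- The choices of $r$ and $r'$ have the same distribution in both experiments.
- Given all earlier choices, the guesses are correct with probability $(4H+1)^{-|J|}$.
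- Given all earlier choices, $v-\zeta$ lies in the enlarged box. Thus $\tilde v=v-\zeta$ has probability $(2^\lambda+4H)^{-M}\ge e^{-4/n}\,2^{-\lambda M}$.

For large $n$, we conclude that
$$Q(\theta)\ge\tfrac12(4H+1)^{-|J|}P(\theta).$$

Under $P$, each index belongs to $J$ independently with probability $2^{-\lambda}$. Hence
$$\mathbb E_P\big[(4H+1)^{|J|}\big]=(1+4H2^{-\lambda})^{d+1}\le2 .$$
Let $\xi(\theta)$ be the probability that the given algorithm recovers $\sigma$ from the pair determined by $\theta$, so that $\mathbb E_P[\xi(\theta)]=\xi$. By Cauchy–Schwarz, the reduction succeeds with probability at least
$$\frac12\,\mathbb E_P\big[\xi(\theta)(4H+1)^{-|J|}\big]\ \ge\ \frac{\xi^2}{2\,\mathbb E_P\big[\xi(\theta)(4H+1)^{|J|}\big]}\ \ge\ \frac{\xi^2}4. \qquad\blacksquare$$

### A.5. Fixed Distributions

**Proof** [of Theorem 11] For a set $W\subseteq\{0,1\}^n$, let $V_x$ be the rational span of those $w'\in W$ with $c_{w'}(x)=1$. A lift of $x$ is orthogonal to $V_x$. By Lemma 7, every Boolean $w\in V_x$ therefore satisfies $c_w(x)=1$.

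Fix $\eta>0$ and start with $W=\emptyset$. As long as some Boolean $w$ has
$$\Pr_D[c_w(x)=1,\ w\notin V_x]>\eta,$$
add it to $W$. Each addition increases $\mathbb E_D[\dim V_x]$ by more than $\eta$, so the process ends with $|W|\le n/\eta$. This set is the advice. For every $w$, the concept $c_w$ now agrees with the predicate "$w\in V_x$" outside a set of probability at most $\eta$.

Given $W$ and $x$, Cramer's rule gives, in polynomial time, an integer basis $b_1,\dots,b_m$ of $V_x^\perp$ with entries at most $n!$ in absolute value. Put
$$u(x)=\sum_{i=1}^m(2n\cdot n!+1)^i\,b_i .$$
For Boolean $w$ we have $|\langle w,b_i\rangle|\le n\cdot n!$. Hence $\langle w,u(x)\rangle=0$ if and only if all these inner products vanish, that is, if and only if $w\in V_x$. Moreover $\|u(x)\|\le2^{\mathrm{poly}(n)}$, independently of $\eta$.

Run the algorithm of Lemma 8 with this map and error $\epsilon/2$. Let $\tau_0$ be the tolerance it requires, and choose $\eta=\min\{\tau_0/4,\epsilon/2\}$. Replacing $c_w$ by the predicate changes the expectation of any query by at most $2\eta$. Answers of tolerance $\tau_0/2$ for $c_w$ are therefore valid answers for the predicate. The resulting hypothesis has error at most $\epsilon/2+\eta\le\epsilon$ with respect to $c_w$. ∎
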